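\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf An exponential limit on the time horizon of polynomial invariance certificates for the Van der Pol oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy of Oustry, Tacchi and Henrion approximates the maximal positively invariant set with a polynomial whose derivative along trajectories is at most a slack $u$. Its guarantee holds forever if $u=0$, and for a time of order $1/u$ otherwise. We determine how long this time can be for the reversed-time Van der Pol oscillator, with any positive damping parameter, in any centered disk whose interior contains the limit cycle. At large order $k$ the answer is $e^{\Theta(k)}$. Up to time $e^{ck}$, the hierarchy can certify the whole invariant set except for a volume $O(1/k)$. From time $e^{Ck}$ on it cannot certify a single point, even if sums of squares are replaced by pointwise inequalities. The obstruction lies in complex time: we prove that the complex trajectory through the limit cycle is dense in $\C^2$, and we use it to carry estimates from the cycle to the equilibrium.
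\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SOS) hierarchy gives convergent approximations of several sets attached to a polynomial system $\dot x=f(x)$. They include the finite-time region of attraction, from outside \cite{hk14} and from inside \cite{khj13}, and the maximal positively invariant (MPI) set from outside \cite{khj14}. Oustry, Tacchi and Henrion \cite{oth} approached the MPI set from inside. Their certificate is a polynomial $v$ that is non-negative on the boundary of the constraint set $X$ and satisfies $\nabla v\cdot f\le u$ on $X$. A trajectory starting where $v+ut<0$ then stays in $X$ until time $t$. Under their assumptions the slack $u$ tends to zero along the hierarchy, but the guarantee covers infinite time only when $u=0$. We ask for how long a polynomial of given degree can certify anything, and we answer for the vector field on which the method was demonstrated, the Van der Pol oscillator.

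Quantitative work on such hierarchies has mostly concerned upper bounds on the error \cite{stl} and the degree needed to express a positive polynomial through sums of squares \cite{zg}. Non-existence results and degree bounds for polynomial Lyapunov functions are given in \cite{akp,zzg}, and a slack similar to $u$ is used for attractors in \cite{s22}. For the Van der Pol oscillator, a qualitative obstruction follows at once from Odani's theorem that the limit cycle $\gamma$ lies on no algebraic curve \cite{odani}. Indeed, if $\gamma\subset X$ and $u=0$, then $v$ is constant on $\gamma$, hence constant. We claim no novelty for this observation.

The closest quantitative result that we know is Binyamini's \cite{bin}. For planar fields with algebraic coefficients, his proof shows that a normalized polynomial of degree $k$ has size at least $\exp(-k^{O(1)})$ on a non-algebraic trajectory. No estimate of this kind can be better than $e^{-ck^2}$, because some polynomials are that small on $\gamma$ (Remark~\ref{rem:count}). We show that these polynomials are useless as certificates, and that the true scale of the slack is $e^{-\Theta(k)}$.

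Our results are the following.
\begin{enumerate}
\item \emph{A lower bound.} Let $D$ be the closed region bounded by the limit cycle of the reversed-time Van der Pol oscillator, and let $X\supset D$ be a disk. Every polynomial $v$ of degree at most $k$ satisfies
\[
\max_X v-\min_X v\le e^{Ck}\max_D\nabla v\cdot f .
\]
\item \emph{A matching construction.} If $X$ is a centered disk with $D$ in its interior, then at large order $k$ the SOS program of \cite{oth} has a feasible point with slack $e^{-ck}$ and volume error $O(1/k)$.
\item \emph{A density theorem}, on which the lower bound rests. For every positive damping parameter, the complex trajectory through the Van der Pol limit cycle is dense in $\C^2$.
\end{enumerate}
The first two results are proved for all planar fields satisfying two assumptions, which are stable under perturbation. The constants $c$ and $C$ are not explicit.

Density of complex trajectories is classical for \emph{generic} polynomial fields, by work of Khudai-Verenov and Ilyashenko, see \cite{iy}. The Van der Pol field is degenerate at infinity and is not covered, and we have not found the third result in the literature. Its proof adapts a renormalization argument of Nakai \cite{nakai}.

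Section~\ref{sec:statement} recalls the hierarchy and states the assumptions. Section~\ref{sec:horizon} derives the two bounds from them. Section~\ref{sec:vdp} verifies them for the Van der Pol oscillator, and Section~\ref{sec:concl} lists what remains open.

\section{Problem statement}\label{sec:statement}

Let $f$ be a polynomial vector field on $\R^2$ with flow $\phi_t$, and let
\[
X:=\{x\in\R^2: g(x):=R^2-|x|^2\ge0\},\qquad Q:=[-R,R]^2 .
\]
As in \cite{oth}, $X_t$ is the set of initial states whose trajectory stays in $\inte X$ during $[0,t]$, and $X_\infty$ is the MPI set. On $X_\infty^c:=\inte X\setminus X_\infty$ we denote the exit time by $\tau$. Its average is $\bar\tau:=\lambda(X)^{-1}\int_{X_\infty^c}\tau\,d\lambda$, where $\lambda$ is the Lebesgue measure.

Let $\Sigma_{2k}$ be the cone of SOS polynomials of degree at most $2k$, and put $\mathcal M_k:=\Sigma_{2k}+g\,\Sigma_{2k-2}$. For a parameter $T\ge0$, the program of order $k$ in \cite{oth} is
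\begin{equation}\label{eq:sos}
\begin{array}{rcl}
d_k^T:=&\inf&\displaystyle\int_X w\,d\lambda+uT\lambda(X)\\[2mm]
&\text{s.t.}& u-\nabla v\cdot f\in\mathcal M_{k'},\quad w-v-1\in\mathcal M_k,\quad w\in\mathcal M_k,\\
&& v\in\Sigma_{2k}+g\,\R_{2k-2}[x],
\end{array}
\end{equation}
with unknowns $u\ge0$ and $v,w\in\R_{2k}[x]$. Our results hold for every choice of $k'\ge k$. The constraints imply the pointwise inequalities
\begin{equation}\label{eq:pointwise}
\nabla v\cdot f\le u\ \text{ and }\ w\ge\max(0,v+1)\ \text{ on }X,\qquad v\ge0\ \text{ on }\partial X .
\end{equation}
Integration along trajectories then shows that
\[
\hat X_t:=\{x\in\inte X: v(x)+ut<0\}\subset X_t .
\]
We say that the points of $\hat X_t$ are \emph{certified until time $t$}.

\begin{assumption}\label{as:real}
The origin is an equilibrium and $Df(0)$ is Hurwitz. Its basin of attraction is the interior of a closed region $D\subset\inte X$ bounded by a hyperbolic repelling periodic orbit $\gamma$. Every trajectory starting in $Q\setminus\{0\}$ converges to $\gamma$ as $t\to-\infty$.
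\end{assumption}

Hyperbolicity gives a rate $a>0$ such that, for $t\ge0$,
\begin{align}
|\phi_t(x)|&=O(e^{-at}) &&\text{uniformly on compact subsets of }\inte D,\label{eq:fwd}\\
|\phi_{-t}(x)|&\ge c_0\min(1,e^{at}|x|) &&\text{on $Q$, for some }c_0>0,\label{eq:leave}\\
\dist(\phi_{-t}(x),\gamma)&=O(e^{-at}) &&\text{uniformly on compact subsets of }Q\setminus\{0\}.\label{eq:bwd}
\end{align}
The set $X\setminus D$ contains no non-empty compact invariant set, so $X_\infty=D$. The exit time grows only logarithmically near $\gamma$, so $\bar\tau<\infty$. Finally, $\partial X_\infty$ does not meet $\partial X$. Thus Assumption~\ref{as:real} implies all the assumptions of \cite{oth}.

The equation $\dot x=f(x)$ can also be solved in $\C^2$ with complex time. The \emph{leaf} through a non-equilibrium point is the set of points reached by continuing its solution along paths in the complex time plane. It is a connected Riemann surface immersed in $\C^2$.

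\begin{assumption}\label{as:complex}
The origin lies in the closure of the leaf $L$ that contains $\gamma$.
\end{assumption}

\begin{remark}\label{rem:open}
Among fields of bounded degree vanishing at the origin, the two assumptions together define an open set. The hyperbolic equilibrium and cycle persist under perturbation, with their trapping neighborhoods, and trajectories reach these neighborhoods from compact sets in bounded time. Assumption~\ref{as:complex} then says that some compact path in complex time leads from $\gamma$ into a complex trapping neighborhood of the origin, and this persists as well.
\end{remark}

Below, $\|\cdot\|_A$ is the supremum norm on a set $A$. Constants may depend on $f$ and $R$, but not on $k$ or on the polynomials considered.

\section{Time horizon of the inner approximations}\label{sec:horizon}

\subsection{Lower bound on the slack}

Fix a square $B=[-r,r]^2\subset\inte D$. Bernstein's inequality states that a univariate polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, is bounded at $s\in\C$ by $(|s|+\sqrt{1+|s|^2})^k\le e^{k|s|}$. Applying it to each variable, we obtain
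\begin{equation}\label{eq:bw}
|p(\zeta)|\le e^{C_0k|\zeta|}\quad(\zeta\in\C^2)\qquad\text{if }\deg p\le k\text{ and }\|p\|_B\le1 .
\end{equation}
For such $p$, the Schwarz lemma and Cauchy's estimate give
\begin{equation}\label{eq:lip}
|p(\zeta)-p(0)|\le C_1k|\zeta|\quad(|\zeta|\le1/k),\qquad \|\nabla p\|_X\le e^{C_1k}.
\end{equation}

\begin{lemma}\label{lem:transport}
Let Assumptions~\ref{as:real} and~\ref{as:complex} hold. For every $\epsilon>0$ there is a constant $A$ with the following property. If $k\ge1$, $\deg p\le k$, $\|p\|_B\le1$ and $\|p\|_\gamma\le e^{-Ak}$, then $|p(0)|\le\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: a sector of complex time.} Let $P\succ0$ solve $Df(0)^\top P+P\,Df(0)=-I$. There are $\theta\in(0,\pi/4)$ and $a'>0$ such that
\[
\re\big(e^{i\varphi}\zeta^*Pf(\zeta)\big)\le-a'\zeta^*P\zeta
\]
for $|\varphi|\le2\theta$ and all $\zeta$ in a small complex ellipsoid $\{\zeta^*P\zeta<r_1\}$. By Assumption~\ref{as:complex}, this ellipsoid contains a point of $L$. The solution $\zeta(t)$ starting there continues along every ray with $|\arg t|\le2\theta$. It is therefore holomorphic near the closed sector $|\arg t|\le\theta$, where it satisfies $|\zeta(t)|=O(e^{-a'|t|})$.

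\emph{Step 2: smallness near the vertex.} The set $E=\{\zeta(t):|t|\le1,\ |\arg t|\le\theta\}$ is compact in the Riemann surface $L$. Choose a connected, relatively compact, smoothly bounded domain $\Omega\subset L$ that contains $\gamma\cup E$. By \eqref{eq:bw}, $\log|p|\le C_2k$ on $\overline\Omega$. The harmonic measure of $\gamma$ in $\Omega$ has a positive lower bound $\varpi$ on $E$. The two-constants theorem \cite{ransford} yields
\[
\log|p|\le-Mk\ \text{ on }E,\qquad M:=\varpi A-C_2 .
\]
We can make $M>0$ as large as we wish by increasing $A$.

\emph{Step 3: smallness far along the sector.} Put $\beta=2\theta/\pi$. The function $F(s)=p(\zeta(s^\beta))$ is bounded and holomorphic for $\re s>0$, and continuous up to the imaginary axis. By \eqref{eq:bw} and Step 2,
\[
\log|F(iy)|\le C_3k\,e^{-a'|y|^\beta}\quad(y\in\R),\qquad \log|F(iy)|\le-Mk\quad(|y|\le1).
\]
For real $s\ge1$, the kernel $s/(s^2+y^2)$ is at most $1/s$, and it is at least $1/(2s)$ when $|y|\le1$. Poisson's inequality gives
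\[
\log|F(s)|\le\frac1\pi\int_\R\frac{s\log|F(iy)|}{s^2+y^2}\,dy\le\frac{k\,(C_4-M)}{\pi s},\qquad C_4:=C_3\int_\R e^{-a'|y|^\beta}dy .
\]

Take $s=Nk$. Since $s|\zeta(s^\beta)|$ is bounded for $s\ge1$, the first estimate in \eqref{eq:lip} lets us fix $N\ge1$, independently of $k$ and $A$, so that $|F(Nk)-p(0)|\le\epsilon/2$. Then choose $A$ so large that $e^{(C_4-M)/(\pi N)}\le\epsilon/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:real} and~\ref{as:complex}, there is a constant $C$ such that every real polynomial $v$ of degree at most $k$, $k\ge1$, satisfies
\[
\max_Xv-\min_Xv\le e^{Ck}\max_D\nabla v\cdot f .
\]
\end{theorem}

\begin{proof}
Put $u=\max_D\nabla v\cdot f$, which is non-negative because $f(0)=0$. We may assume that $v$ is not constant, that it vanishes at a point of $\gamma$, and that $\|v\|_B=1$. By \eqref{eq:bw}, $\|v\|_X\le e^{C_0Rk}$. It therefore suffices to rule out $u\le e^{-A'k}$ for a large constant $A'$. Suppose that this inequality holds.

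Let $\ell$ be the period of $\gamma$. Each point of $\gamma$ reaches every other within time $\ell$, so $\|v\|_\gamma\le\ell u$. For large $A'$, Lemma~\ref{lem:transport} gives $|v(0)|\le1/4$.

Choose $x\in B$ with $|v(x)|=1$. By \eqref{eq:lip}, $|x|\ge c_1/k$ for a constant $c_1>0$. The whole trajectory of $x$ lies in $D$. By \eqref{eq:fwd}--\eqref{eq:bwd} there is a constant $C_5$ such that, for $t=C_5k$,
\[
|\phi_t(x)|\le\tfrac14e^{-C_1k},\qquad\dist(\phi_{-t}(x),\gamma)\le\tfrac14e^{-C_1k}.
\]
Using the gradient bound in \eqref{eq:lip}, we find
\[
-\tfrac12-ut\ \le\ v(\phi_t(x))-ut\ \le\ v(x)\ \le\ v(\phi_{-t}(x))+ut\ \le\ \tfrac14+\ell u+ut .
\]
For large $A'$ we have $(\ell+C_5k)e^{-A'k}<1/2$ for all $k\ge1$. Hence $|v(x)|<1$, a contradiction.
\end{proof}

\begin{remark}\label{rem:count}
Smallness on $\gamma$ alone does not force a polynomial to be small. A polynomial of degree $k$ has more than $k^2/2$ coefficients. For large $k$ we can therefore choose $p$ with $\|p\|_B=1$ whose Fourier modes along $\gamma$ vanish up to index $k^2/5$. Along $\gamma$, this $p$ extends to a fixed strip of complex time, where it is bounded by $e^{O(k)}$. Hence $\|p\|_\gamma\le e^{-ck^2}$. Lemma~\ref{lem:transport} says that every such polynomial is small at the equilibrium too.
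\end{remark}

\subsection{SOS certificates with exponentially small slack}

We first build an exact certificate from analytic functions, and then truncate it.

\begin{lemma}\label{lem:H}
Under Assumption~\ref{as:real}, there are real analytic functions $H,\kappa_1,\kappa_2$ near $Q$ such that $H<0$ on $\inte D$, $H>0$ on $Q\setminus D$, $\nabla H\ne0$ on $\gamma$, and
\[
\nabla H\cdot f=(\kappa_1^2+\kappa_2^2)\,H .
\]
\end{lemma}

\begin{proof}
By Cartan's theorems \cite{cartan}, a compact non-singular analytic curve in $\R^2$ is the zero set of an analytic function on $\R^2$ whose gradient does not vanish on the curve. Let $h$ be such a function for $\gamma$, negative inside. Multiply it by $\exp(\text{affine function}-\Lambda|x|^2)$ with $\Lambda$ large. We may then assume that
\begin{itemize}
\item $\log|h(x)|\le-|x|^2$ on the bounded set $\bigcup_{t\ge0}\phi_{-t}(Q)$;
\item $\log|h(x)|\ge-\Lambda'|x|^2$ near the origin, for some $\Lambda'>0$.
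\end{itemize}
Since $\gamma$ is invariant, $\nabla h\cdot f=\kappa_0h$ with $\kappa_0$ analytic. The mean of $\kappa_0$ along $\gamma$ is the Floquet exponent, which is positive. For $N>0$ put
\[
H:=h\exp\Big(-\frac1N\int_0^N\!\!\int_0^t\kappa_0\circ\phi_{-s}\,ds\,dt\Big).
\]
Off $\gamma$ we have $\log|H|=\frac1N\int_0^N\log|h\circ\phi_{-t}|\,dt$. It follows that $\nabla H\cdot f=\kappa H$, where
\[
\kappa:=\frac1N\int_0^N\kappa_0\circ\phi_{-s}\,ds,\qquad\text{and}\qquad N\kappa=\log|h|-\log|h\circ\phi_{-N}|\ \text{ off }\gamma .
\]

Fix a small $r_0>0$ with $(\Lambda'+1)r_0^2\le c_0^2$. For $|x|\le r_0$ and large $N$, \eqref{eq:leave} gives
\[
N\kappa(x)\ge|\phi_{-N}(x)|^2-\Lambda'|x|^2\ge|x|^2 .
\]
On $Q\cap\{|x|\ge r_0\}$, \eqref{eq:bwd} shows that $\kappa$ converges uniformly to the Floquet exponent as $N\to\infty$. We can thus fix $N$ so that $\kappa\ge c_2|x|^2$ on $Q$ with $c_2>0$. Note also that $\kappa(0)=0$.

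Taylor's formula gives $\kappa=x^\top W_0(x)x$, where $W_0$ is symmetric and analytic and $W_0(0)\succ0$. Put $x^\perp=(-x_2,x_1)$ and $W=W_0+\Lambda''x^\perp(x^\perp)^\top$. This matrix is positive definite near the origin for all $\Lambda''\ge0$. On the rest of $Q$ it is positive definite for large $\Lambda''$, by compactness and because $x^\top W_0x>0$. Take $(\kappa_1,\kappa_2)=W^{1/2}x$.
\end{proof}

The next proof truncates analytic squares and absorbs the residual into the quadratic module. This device appears in \cite[Section 3]{zg} with Taylor series; we use Chebyshev series. The profile $S$ is in the spirit of the monotone majorants of exponential type studied in \cite{cl}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:real}, there are $c,C>0$ such that, for all large $k$, program \eqref{eq:sos} has a feasible point with
\[
u=e^{-2ck},\qquad\int_Xw\,d\lambda\le\lambda(X_\infty^c)+\frac Ck,\qquad\lambda\big(X_\infty\setminus\{v\le-\tfrac12\}\big)\le\frac Ck .
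\]
\end{theorem}

\begin{proof}
\emph{Step 1: an analytic certificate.} Let $q(s)$ be the multiple of $\sin^2(s+1)/(s+1)^2$ with $\int_\R q^2=1$. By symmetry about $-1$, $\int_\R s\,q(s)^2ds=-1$. Define
\[
S(s):=\int_s^\infty y\,q(y)^2\,dy .
\]
This is an entire function of exponential type. It increases from $-1$ on $(-\infty,0]$ and decreases to $0$ on $[0,\infty)$. Moreover
\begin{equation}\label{eq:step}
|S(s)+1-\mathbf 1_{s>0}|=O\big(1/(1+s^2)\big)\qquad(s\in\R).
\end{equation}
An entire function of exponential type that is bounded and non-negative on $\R$ is a sum of two squares of real entire functions of exponential type \cite[Section 7.5]{boas}. Write $S+1=E_1^2+E_2^2$ accordingly. For an integer $m\ge1$, put
\[
V=S(mH),\qquad F_i=E_i(mH),\qquad G_i=mH\,q(mH)\,\kappa_i\qquad(i=1,2).
\]
Then
\[
V+1=F_1^2+F_2^2,\qquad-\nabla V\cdot f=G_1^2+G_2^2,\qquad V\ge0\text{ on }\partial X .
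\]
These five functions are holomorphic and bounded by $e^{O(m)}$ on a complex neighborhood of $Q$ that does not depend on $m$.

\emph{Step 2: truncation.} Expand functions on $Q$ in the products $\mathsf T_i(x_1/R)\mathsf T_j(x_2/R)$ of Chebyshev polynomials. Let $\|\cdot\|_*$ be the sum of the absolute values of the coefficients. This norm is submultiplicative and dominates $\|\cdot\|_Q$. For our five functions, the coefficient of index $(i,j)$ is at most $e^{O(m)}\varrho^{-i-j}$, with a fixed $\varrho>1$.

Let $\Pi$ denote truncation to total degree $\lfloor k/2\rfloor$. Take $m=\lfloor\epsilon k\rfloor$ with $\epsilon>0$ small and fixed. For large $k$, the residuals
\[
e_1=\Pi V+1-\sum_i(\Pi F_i)^2,\qquad e_2=-\nabla(\Pi V)\cdot f-\sum_i(\Pi G_i)^2
\]
have degree at most $k$. Differentiating the series costs only polynomial factors in $i$ and $j$. Hence $\|V-\Pi V\|_*$, $\|e_1\|_*$ and $\|e_2\|_*$ are all at most $\delta:=e^{-2ck}$, for some $c>0$ and all large $k$.

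\emph{Step 3: feasibility.} We have $R^2-x_i^2\in\mathcal M_1$, and $1-\mathsf T_j(s)^2$ is $1-s^2$ times a square. The identities
\[
1-p_1^2p_2^2=(1-p_1^2)+p_1^2(1-p_2^2),\qquad2(1\pm p)=(1\pm p)^2+(1-p^2)
\]
then show that $1\pm\mathsf T_i(x_1/R)\mathsf T_j(x_2/R)\in\mathcal M_k$ for $i+j\le k$. Thus $\delta+e_1$ and $\delta+e_2$ belong to $\mathcal M_k$.

Set $u=\delta$, $v=\Pi V+\delta$ and $w=v+1$. The first three constraints of \eqref{eq:sos} hold. The polynomial $v$ has degree at most $k$ and is non-negative on the circle $\partial X$, so the Fej\'er--Riesz theorem gives the fourth.

\emph{Step 4: volume.} We have $|v-V|\le2\delta$ on $X$. Since $\nabla H\neq0$ on $\gamma$, we also have $\lambda(X\cap\{|H|\le s\})=O(s)$, and hence $\int_X(1+m^2H^2)^{-1}d\lambda=O(1/m)$. Both volume estimates now follow from \eqref{eq:step}.
\end{proof}

\subsection{Consequences for the hierarchy}

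\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:real} and~\ref{as:complex}, there are $0<c<C$ such that the following holds for all large $k$.
\begin{enumerate}
\item If $\bar\tau\le T\le e^{ck}$, then $0\le d_k^T-\lambda(X_\infty^c)\le C/k$. Moreover, some feasible point of \eqref{eq:sos} satisfies $\lambda(X_\infty\setminus\hat X_t)\le C/k$ for all $t\le e^{ck}$.
\item If $T\ge e^{Ck}$, then $d_k^T$ has the trivial value $\lambda(X)$. Moreover, every feasible point of \eqref{eq:sos} has $\hat X_t=\emptyset$ for all $t\ge e^{Ck}$.
\end{enumerate}
Both statements remain true if the SOS constraints are replaced by \eqref{eq:pointwise}.
\end{theorem}

\begin{proof}
1. By \eqref{eq:pointwise}, $w\ge0$ on $X$ and $w\ge1-u\tau$ on $X_\infty^c$. The cost is thus at least $\lambda(X_\infty^c)+u(T-\bar\tau)\lambda(X)$. For the other claims, use the feasible point of Theorem~\ref{thm:upper}, for which $uT$ and $ut$ are at most $e^{-ck}$.

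2. We have $\max_Xv\ge0$. Theorem~\ref{thm:lower} in degree $2k$ therefore gives $v\ge-e^{Ck}u$ on $X$, after enlarging $C$. So $\hat X_t=\emptyset$ for $t\ge e^{Ck}$, and the cost is at least $\lambda(X)\big(1+u(T-e^{Ck})\big)$. The point $(u,v,w)=(0,0,1)$ has cost $\lambda(X)$.
\end{proof}

\begin{remark}
This shows how far the conclusion $u_k\to0$ of \cite{oth} can be improved in our setting. With $T=e^{ck}$, every feasible point of cost at most $\lambda(X)$ has $u\le e^{-ck}$. Whatever $T$ is, a feasible point of cost at most $(1-\epsilon)\lambda(X)$ has $u\ge\epsilon e^{-Ck}$.
\end{remark}

\section{The Van der Pol example}\label{sec:vdp}

By a \emph{reversed-time Van der Pol oscillator} we mean the system
\begin{equation}\label{eq:vdp}
\ddot x-\mu(1-x^2)\dot x+x=0,\qquad\mu>0,
\end{equation}
written in any linear coordinates on the $(x,\dot x)$ plane, with time multiplied by a negative constant. The field used in \cite{oth},
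\begin{equation}\label{eq:oth}
\dot x_1=-2x_2,\qquad\dot x_2=0.8x_1+10(1.02^2x_1^2-0.2)x_2,
\end{equation}
is of this form with $\mu^2=5/2$.

The origin is a hyperbolic source of \eqref{eq:vdp}, and a unique cycle $\gamma$ attracts every other solution \cite[Section 3.8]{perko}. The cycle is hyperbolic, as Cherkas's function $J=x^2+\dot x^2-1$ shows \cite{cherkas}. Indeed, let $d=\mu(1-x^2)$ be the divergence. Then $\dot J-2dJ=2\mu(1-x^2)^2$. By Bendixson's criterion $\gamma$ has a point with $|x|>1$, where $J>0$. Integrating over one period from that point gives $\oint_\gamma d\,dt<0$.

Thus Assumption~\ref{as:real} holds whenever $\gamma\subset\inte X$. It remains to prove Assumption~\ref{as:complex}.

\subsection{Leaves near infinity}

Rescaling time does not change the leaves. After the polynomial change of coordinates $y=\dot x+\mu(x^3/3-x)$, equation \eqref{eq:vdp} becomes $\dot x=y-\mu(x^3/3-x)$, $\dot y=-x$. With $\xi=1/x$, the leaves solve the Abel equation
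\begin{equation}\label{eq:abel}
\frac{d\xi}{dy}=y\xi^3+\mu\xi^2-\frac\mu3 .
\end{equation}
They therefore extend to a non-singular foliation of
\[
Y:=\{(x,y)\in\PP^1\times\C\}\setminus\{(0,0)\},
\]
transverse to the line $\xi=0$. Each extended leaf differs from a leaf in $\C^2$ by a discrete set of points. Neither $x$ nor $y$ is constant on a leaf. A subset of $Y$ is \emph{saturated} if it is a union of leaves. Closures in $Y$ and complements of saturated sets are saturated. For $K\subset Y$ we write $K_y$ for its fiber over $y$.

\begin{lemma}\label{lem:unbounded}
The function $y$ is unbounded on every leaf.
\end{lemma}

\begin{proof}
Otherwise the closure of the leaf in $\PP^1\times\C$ is compact, and $|y|$ attains a positive maximum on it at some point of $Y$. The leaf through that point lies in the closure. By the maximum principle $y$ is constant on this leaf, which is impossible.
\end{proof}

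We now use the classical reduction of an Abel equation to normal form. Put $b=1-2\mu^2/9$, and for large $|y|$ define $(z,\eta)$ by
\[
z^3=\frac{\mu}{3y}\Big(1+\frac b{y^2}\Big),\qquad\xi=z\eta-\frac\mu{3y}.
\]
Near $z=0$, the quantity $1/y=3z^3/\mu+\cdots$ is a holomorphic function of $z^3$. For small $\rho$, the set $\{0<|z|<\rho,\ \eta\in\PP^1\}$ is thus a threefold cover of the part of $Y$ over a neighborhood of $y=\infty$. Substitution in \eqref{eq:abel} gives
\[
\frac{d(z\eta)}{dy}=yz^3(\eta^3-1)-\frac{\mu^2}{3y}z\eta,\qquad\text{where}\qquad\frac1z\frac{dz}{dy}=-\frac1{3y}\Big(1+\frac{2b}{y^2+b}\Big).
\]
The form $yz^2dy$ contains only terms $z^{3n+1}dz$, so it has no residue. It has a meromorphic primitive $\sigma(z)=\frac{\mu^2}{12}z^{-4}+\cdots$. The equation of the leaves becomes
\begin{equation}\label{eq:normal}
\frac{d\eta}{d\sigma}=\eta^3-1-\chi(z)\eta,\qquad\chi:=\frac1{3y^2z^2}\Big(\mu^2-1-\frac{2b}{y^2+b}\Big).
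\end{equation}
The function $\chi$ is holomorphic at $z=0$ and never vanishes identically:
\begin{equation}\label{eq:chi}
\chi(z)=\chi_0z^\nu+\cdots,\qquad\chi_0\ne0 .
\end{equation}
Here $\nu=4$ if $\mu\ne1$. If $\mu=1$, then $b=7/9$ and $\nu=10$.

Let $\omega=e^{2\pi i/3}$ and $U_j=\{|\eta-\omega^j|<1/100\}$ for $j=0,1,2$. Outside these disks we can take $\eta$ as the independent variable:
\begin{equation}\label{eq:slow}
\frac{dz}{d\eta}=\frac1{\sigma'(z)(\eta^3-1-\chi(z)\eta)}=O(z^5).
\end{equation}
The same estimate holds in the chart $1/\eta$ near $\eta=\infty$. For a saturated set $K$, define its \emph{trace}
\[
Z(K):=\{z:\ 0<|z|<\rho,\ \text{the point with coordinates }(z,\eta)=(z,0)\text{ lies in }K\}.
\]

\begin{lemma}\label{lem:three}
Let $K$ be saturated, and suppose that $Z(K)$ does not accumulate at $0$. Then $K_y$ has at most three points for all large $|y|$, and $\xi\to0$ on $K$ as $y\to\infty$.
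\end{lemma}

\begin{proof}
Every point of $\PP^1\setminus\bigcup_jU_j$ is joined to $\eta=0$ within that set by a path of bounded spherical length. By \eqref{eq:slow}, $z$ changes by $O(z^5)$ along such a path. So for some $\rho_1>0$, all points of $K$ with $|z|<\rho_1$ have $\eta\in\bigcup_jU_j$. This gives $\xi\to0$.

It remains to show that, for small $z_0$, the set $K$ cannot contain two points $(z_0,\eta_1)\ne(z_0,\eta_2)$ with $\eta_1,\eta_2$ in the same $U_j$. Suppose that it does. One of the two directions $\vartheta=\omega^{-2j}e^{\pm i\pi/4}$ makes an angle of at least $\pi/4$ with $-\sigma(z_0)$. The ray $\sigma(z_0)+s\vartheta$, $s\ge0$, then has modulus at least $|\sigma(z_0)|/\sqrt2$. It lifts to a path $z(s)$ with $|z(s)|\le2|z_0|<\rho_1$.

Continue both solutions of \eqref{eq:normal} along this path. They remain in $K$, hence in $U_j$, and so they exist for all $s\ge0$. But
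\[
\frac d{ds}\log|\eta_1-\eta_2|=\re\big[\vartheta\,(\eta_1^2+\eta_1\eta_2+\eta_2^2-\chi)\big]\ge1,
\]
because $\re(3\vartheta\omega^{2j})=3/\sqrt2$. This contradicts the boundedness of $U_j$.
\end{proof}

\begin{lemma}\label{lem:algebraic}
Let $K$ be saturated and closed in $Y$, and suppose that $Z(K)$ does not accumulate at $0$. Then $K\cap\C^2$ lies on an algebraic curve.
\end{lemma}

\begin{proof}
Let $\Omega$ be the interior of $\{y\in\C\setminus\{0\}:\#K_y\le3\}$. It is non-empty by Lemma~\ref{lem:three}.

Take $y_0\in\overline\Omega$ and a point of $Y$ over $y_0$. The function $y$ is not constant on the leaf through this point. By Rouch\'e's theorem, there are a flow box around the point and a disk $\Delta$ around $y_0$ such that $y$ takes every value of $\Delta$ on every plaque (local leaf) of the box. Plaques are disjoint and $\Delta$ meets $\Omega$. Hence $K$ meets the box in at most three plaques.

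If $y_0\ne0$, finitely many such boxes cover the fiber $\PP^1\times\{y_0\}$. Over a small disk around $y_0$, the set $K$ is then a Riemann surface, possibly disconnected, on which $y$ is proper and nowhere locally constant. Its number of sheets is constant, and is at most three because the disk meets $\Omega$. Thus $y_0\in\Omega$. By connectedness $\Omega=\C\setminus\{0\}$, and $K$ is a branched cover of degree at most three over this set.

Now apply the flow box argument with $y_0=0$ at the point $(1,0)$. It shows that $K$ omits a neighborhood of some point $(x_*,0)$ with $x_*\in\C\setminus\{0\}$. Consider the elementary symmetric functions of the values of $1/(x-x_*)$ on $K_y$, counted with multiplicity. They are meromorphic on $\C\setminus\{0\}$ and bounded near $0$. By Lemma~\ref{lem:three} they are also bounded near $\infty$. So they are rational functions of $y$, and clearing denominators gives a non-zero polynomial that vanishes on $K\cap\C^2$.
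\end{proof}

\subsection{Holonomy}

\begin{lemma}\label{lem:holonomy}
There are two non-commuting holomorphic germs
\[
h_j(z)=z+\alpha\omega^jz^5+O(z^6),\qquad j=0,1,\qquad\alpha=-2\pi i/\mu^2,
\]
such that $(z,0)$ and $(h_j(z),0)$ lie on the same leaf for all small $z\ne0$.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be a loop in $\C\setminus\bigcup_lU_l$, based at $\eta=0$, that winds once around $\omega^j$ and not around the other cube roots of unity. Solve \eqref{eq:slow} along $\Gamma_j$ with initial value $z$, and let $h_j(z)$ be the final value. It is holomorphic near $z=0$.

Along the loop the solution is $z+O(z^5)$, so $\chi$ takes the value $\chi(z)+O(z^{\nu+4})$. Also $\chi^2=O(z^{\nu+4})$. Hence \eqref{eq:normal} gives
\[
\sigma(h_j(z))-\sigma(z)=\oint_{\Gamma_j}\frac{d\eta}{\eta^3-1}+\chi(z)\oint_{\Gamma_j}\frac{\eta\,d\eta}{(\eta^3-1)^2}+O(z^{\nu+4}).
\]
The two residues are $\omega^j/3$ and $-\omega^{2j}/9$. Therefore
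\[
\sigma\circ h_j=\sigma+\frac{2\pi i}3\omega^j+r_j,\qquad r_j(z)=-\frac{2\pi i}9\,\omega^{2j}\chi_0z^\nu+\cdots,
\]
with $r_j$ holomorphic at $0$. Since $\sigma'(z)=-\frac{\mu^2}3z^{-5}+\cdots$, this gives the stated expansion of $h_j$. Finally,
\begin{align*}
\sigma\circ h_0\circ h_1-\sigma\circ h_1\circ h_0&=(r_0\circ h_1-r_0)-(r_1\circ h_0-r_1)\\
&=-\frac{2\pi i}9\,\nu\chi_0\alpha\,(\omega-\omega^2)\,z^{\nu+4}+\cdots,
\end{align*}
which is not identically zero by \eqref{eq:chi}.
\end{proof}

The next lemma is a form of the density theorems of Shcherbakov and Nakai for non-solvable groups of germs, see \cite{nakai,iy}. We give a direct proof by Nakai's method, which is to conjugate a small commutator by high iterates of a generator.

\begin{lemma}\label{lem:nakai}
Let $K$ be saturated and closed in $Y$. If $Z(K)$ accumulates at $0$, then it contains a punctured neighborhood of $0$.
\end{lemma}

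\begin{proof}
Write $Z=Z(K)$. By Lemma~\ref{lem:holonomy}, the commutator of $h_0$ and $h_1$ is
\[
\psi_1(z)=z+b_1z^{n+1}+\cdots,\qquad b_1\ne0,\quad n>4 .
\]
The commutator of $h_1$ and $\psi_1$ is then
\[
\psi_2(z)=z+b_2z^{n+5}+\cdots,\qquad b_2=\pm(n-4)\alpha\omega b_1 .
\]
Choose a disk $\Delta_1$ around $0$ on which $h_0^{\pm1},\psi_1^{\pm1},\psi_2^{\pm1}$ are univalent and send every non-zero point to a point of the same leaf.

The Leau--Fatou flower theorem \cite[Section 10]{milnor} provides a smaller punctured disk $\Delta^*$ with the following property. Each of its points has a neighborhood on which, for $h=h_0$ or $h=h_0^{-1}$, all iterates $h^m$ stay in $\Delta_1$ and $m^{1/4}h^m$ converges uniformly to a constant $e_0$ with $4\alpha e_0^4=\pm1$.

The set $Z\cap\Delta^*$ is non-empty and relatively closed. Suppose that it is not all of $\Delta^*$. Then there is a closed disk $\Delta_2\subset\Delta^*$ whose interior misses $Z$ and whose boundary contains a point $z_0\in Z$. Choose $h$ and $e_0$ for this point, and put
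\[
z_m=h^m(z_0),\qquad\Psi_m(z)=\frac{h^m(z)-z_m}{z_m^5}.
\]
The function $\Theta(z)=h'(z)z^5/h(z)^5$ equals $1+O(z^5)$, and
\[
\Psi_m'(z)=z^{-5}\Big(\frac{h^m(z)}{z_m}\Big)^5\prod_{l<m}\Theta(h^l(z)).
\]
Since $|h^l(z)|^5=O(l^{-5/4})$, the product converges uniformly near $z_0$ to a non-zero limit. Thus $\Psi_m$ converges uniformly near $z_0$ to a function $\Psi$ with $\Psi(z_0)=0$ and $\Psi'(z_0)\ne0$.

Let $\psi$ be one of $\psi_1^{\pm1},\psi_2^{\pm1}$. The numbers $\epsilon_m=(\psi(z_m)-z_m)/z_m^5$ tend to zero. For large $m$ there is therefore a point $z_m'$ near $z_0$ with $\Psi_m(z_m')=\epsilon_m$, and $z_m'-z_0\sim\epsilon_m/\Psi'(z_0)$. This equation says that $h^m(z_m')=\psi(h^m(z_0))$, so $z_m'\in Z$.

We have found four sequences in $Z$ that approach $z_0$ from the directions
\[
\pm\,b_1e_0^{\,n-4}/\Psi'(z_0),\qquad\pm\,b_2e_0^{\,n}/\Psi'(z_0).
\]
The ratio $b_2e_0^4/b_1=\pm(n-4)\omega/4$ is not real. Hence one of the four directions points strictly into $\Delta_2$, a contradiction.
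\end{proof}

\subsection{Density and the certified horizon}

\begin{theorem}\label{thm:dense}
For every $\mu>0$, each leaf of \eqref{eq:vdp} that lies on no algebraic curve is dense in $\C^2$. In particular, the leaf through the limit cycle is dense.
\end{theorem}

\begin{proof}
Let $K$ be the closure of the leaf in $Y$. By Lemma~\ref{lem:algebraic}, $Z(K)$ accumulates at $0$. By Lemma~\ref{lem:nakai}, it contains a punctured neighborhood of $0$.

The open saturated set $O=Y\setminus K$ therefore satisfies the hypothesis of Lemma~\ref{lem:three}. Its fibers over large $y$ are finite and open, hence empty. By Lemma~\ref{lem:unbounded}, $O$ is empty.

The last statement follows from Odani's theorem \cite{odani} that, for $\mu\neq0$, the limit cycle of \eqref{eq:vdp} lies on no algebraic curve.
\end{proof}

\begin{theorem}\label{thm:vdp}
Let $f$ be a reversed-time Van der Pol oscillator with $\mu>0$, and let $X$ be a disk centered at the origin whose interior contains the limit cycle. Then the conclusions of Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:main} hold. In particular, for large $k$, the supremum of the times until which program \eqref{eq:sos} can certify at least one point lies between $e^{ck}$ and $e^{Ck}$. The same is true for all sufficiently small perturbations of $f$ of any fixed degree that vanish at the origin.
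\end{theorem}

\begin{proof}
Assumption~\ref{as:real} was checked at the start of this section, and Theorem~\ref{thm:dense} gives Assumption~\ref{as:complex}. For perturbations, use Remark~\ref{rem:open}.
\end{proof}

\begin{remark}
The experiments of \cite{oth} use the field \eqref{eq:oth} with $R=1$. A rough numerical integration, which plays no role in our proofs, gives $\max_\gamma|x|\approx1.025$. That disk thus appears to cut the cycle narrowly, in which case Theorem~\ref{thm:vdp} does not apply to it and does not conflict with the runs with $u=0$ reported there. The theorem applies to the same field as soon as the disk is enlarged to enclose the cycle.
\end{remark}

\section{Conclusions}\label{sec:concl}

When the constraint disk encloses the Van der Pol cycle, all the assumptions of \cite{oth} hold and the MPI set has an analytic, hyperbolic boundary. Even so, certifying any point until a large time $t$ requires degree of order $\log t$, and that degree is also sufficient. A stronger Positivstellensatz cannot change this order, since the lower bound uses only pointwise inequalities.

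Three questions remain open. We do not know whether the logarithm of the certified horizon, divided by $k$, has a limit. We do not know which horizons occur for non-algebraic cycles that violate Assumption~\ref{as:complex}. Finally, the proof of Theorem~\ref{thm:lower} uses that the cycle is the whole boundary of the basin, so an extension to higher dimension would need a further argument.

\begin{thebibliography}{99}
\bibitem{akp} A. A. Ahmadi, M. Krstic, P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. Proc. IEEE CDC-ECC, 2011.
\bibitem{bin} G. Binyamini. Zero counting and invariant sets of differential equations. arXiv:1510.00120.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{cl} E. Carneiro, F. Littmann. Monotone extremal functions and the weighted Hilbert's inequality. \emph{Port. Math.} 81, 2024.
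\bibitem{cartan} H. Cartan. Vari\'et\'es analytiques r\'eelles et vari\'et\'es analytiques complexes. \emph{Bull. Soc. Math. France} 85:77--99, 1957.
\bibitem{cherkas} L. A. Cherkas. Dulac function for polynomial autonomous systems on a plane. \emph{Differential Equations} 33, 1997.
\bibitem{hk14} D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. \emph{IEEE Trans. Automat. Control} 59(2), 2014.
\bibitem{iy} Yu. Ilyashenko, S. Yakovenko. \emph{Lectures on Analytic Differential Equations}. AMS, 2008.
\bibitem{khj13} M. Korda, D. Henrion, C. N. Jones. Inner approximations of the region of attraction for polynomial dynamical systems. Proc. IFAC NOLCOS, 2013. arXiv:1210.3184.
\bibitem{khj14} M. Korda, D. Henrion, C. N. Jones. Convex computation of the maximum controlled invariant set for polynomial control systems. \emph{SIAM J. Control Optim.} 52(5), 2014.
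\bibitem{milnor} J. Milnor. \emph{Dynamics in One Complex Variable}, 3rd ed. Princeton University Press, 2006.
\bibitem{nakai} I. Nakai. Separatrices for non solvable dynamics on $\C,0$. \emph{Ann. Inst. Fourier} 44(2):569--599, 1994.
\bibitem{odani} K. Odani. The limit cycle of the van der Pol equation is not algebraic. \emph{J. Differential Equations} 115:146--152, 1995.
\bibitem{oth} A. Oustry, M. Tacchi, D. Henrion. Inner approximations of the maximal positively invariant set for polynomial dynamical systems. \emph{IEEE Control Systems Letters} 3(3), 2019. arXiv:1903.04798.
\bibitem{perko} L. Perko. \emph{Differential Equations and Dynamical Systems}, 3rd ed. Springer, 2001.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{s22} C. Schlosser. Converging approximations of attractors via almost Lyapunov functions and semidefinite programming. arXiv:2203.02806.
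\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
\bibitem{zg} Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.
\bibitem{zzg} Y. Zhao, T. Zhao, T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.
\end{thebibliography}

\end{document}
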